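# The Optimal Number of Projections for Variational Inequalities and Common Fixed Points of Nonexpansive and Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subgradient extragradient rules for a common solution of a variational inequality problem (VIP) and a common fixed-point problem (CFPP) are designed to save projections onto the feasible set. We determine, up to absolute constants, how many projections this problem requires in an infinite-dimensional Hilbert space. Suppose that all mappings are defined on the whole space and that the operator is 1-Lipschitzian. A residual $\varepsilon$ is to be reached from distance at most $D$ of the solution set, and $R=D/\varepsilon\ge 8$. For a 1-inverse-strongly monotone operator and nonexpansive mappings, the answer is $R$, whereas the usual analysis gives $R^2$. For a monotone or pseudomonotone operator the answer is $R^2$, even if the operator is a known affine map and the fixed-point set is a known hyperplane. It is also $R^2$ for one quasi-nonexpansive mapping and the zero operator. For monotone operators and nonexpansive mappings, a parameter $\kappa\in[0,1]$ interpolates between the two orders, and the answer is $R+\kappa R^2$. We attain this bound with a strongly convergent algorithm that also uses the optimal order of operator evaluations. The lower bounds cover randomized methods and parallel projections.

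**Keywords:** projection complexity; variational inequality problem; common fixed point; subgradient extragradient rule; quasi-nonexpansive mapping

**MSC:** 47H05; 47H09; 47J20; 47J25; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. For $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Let $T_1,\dots,T_N:H\to H$ be nonexpansive, where $N\ge1$, and let $T:H\to H$ be quasi-nonexpansive with $I-T$ demiclosed at zero. We seek a point of
$$
\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{Fix}(T),
$$
which is assumed to be nonempty.

For an inverse-strongly monotone $A$ and one nonexpansive mapping, Takahashi and Toyoda [1] proved weak convergence of
$$
x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_1P_C(x_n-\lambda_nAx_n).
$$
Iiduka and Takahashi [2] obtained strong convergence by adding an anchor. Nadezhkina and Takahashi [3] treated monotone Lipschitzian operators by means of Korpelevich's method [4], at the price of two projections per iteration. Censor, Gibali and Reich [5] replaced the second of these by a projection onto a half-space. Ceng and Yao [6] then gave two inertial rules for the problem above with pseudomonotone $A$. Their rules use one projection onto $C$ per iteration, and the strong limit is selected by a strongly monotone operator.

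This development regards $P_C$ as the expensive operation. Its natural question is therefore how many projections are needed *in total*. In particular, can inertia, memory or additional evaluations of $A$, $T_i$ and $T$ reduce this number?

After division by a Lipschitz constant, we assume that $A$ is 1-Lipschitzian. Accuracy is measured by the residual
$$
r(x)=\|x-P_C(x-Ax)\|+\theta(x)+\|x-Tx\|,\qquad
\theta(x)=\Big(\frac1N\sum_{i=1}^N\|x-T_ix\|^2\Big)^{1/2},
$$
which vanishes exactly on $\Omega$. We consider three classes of problems.

- In $\mathcal P$, the operator $A$ is pseudomonotone.
- In $\mathcal Q$, we have $A=0$ and $T_1=\dots=T_N=I$, so only $C$ and $T$ remain.
- In $\mathcal M_\kappa$, where $0\le\kappa\le1$, we have $T=I$, and $A$ is monotone and satisfies
$$
\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle+\kappa^2\|x-y\|^2\quad\forall x,y\in H. \tag{1}
$$

For $\kappa=0$, condition (1) is inverse strong monotonicity with constant 1. For $\kappa=1$, it holds for every monotone 1-Lipschitzian operator. Both $\mathcal Q$ and $\mathcal M_\kappa$ are contained in $\mathcal P$.

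The *projection complexity* of a class is the least number of projections onto $C$ with which a method can guarantee $r(x)\le\varepsilon$ whenever $\operatorname{dist}(x_0,\Omega)\le D$. Definition 1 gives the details.

**Theorem 1.** *Let $H$ be infinite-dimensional and $R=D/\varepsilon\ge8$. Up to absolute constant factors, the projection complexity is*
$$
R+\kappa R^2\ \text{ for }\mathcal M_\kappa,\qquad R^2\ \text{ for }\mathcal Q,\qquad R^2\ \text{ for }\mathcal P .
$$
*The upper bounds are attained by deterministic methods that evaluate each mapping $O(R^2)$ times.*

A monotone VIP alone can be solved with $O(R)$ projections [7]. By Theorem 1, so can a nonexpansive CFPP over $C$. Their combination needs order $R^2$ projections, and one hyperplane as fixed-point set is enough to cause this. On the other hand, for inverse-strongly monotone operators and nonexpansive mappings, almost all projections can be omitted.

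The closest earlier work on counting one oracle separately concerns Lan's sliding technique [8] and its primal–dual and mirror-prox forms [9,10]. Thekumparampil et al. [11] minimize a nonsmooth convex function with $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients. Wu, Luo and Ouyang [12] separate operator calls from constraint-gradient calls for monotone VIPs with smooth functional constraints. To our knowledge, the projection complexity of the common-solution problem had not been determined.

Our first algorithm combines sliding with Tikhonov regularization and Douglas–Rachford splitting [13]. Its stepsize is suggested by Giselsson's rate [14] for strongly monotone cocoercive operators. Our lower bounds use chains in the tradition of Nemirovski and Yudin [15], with thresholds as in Woodworth and Srebro [16]. Related bilinear and shift chains appear in [17,18]. The additional device that produces $\kappa R^2$ is a pair of faces at the end of the chain, one of which conceals the other.

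Section 2 collects the tools and defines the methods under consideration. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bounds and Theorem 1, and Section 5 gives two examples.

## 2. Preliminaries

A mapping $S:H\to H$ is *nonexpansive* if it is 1-Lipschitzian. It is *quasi-nonexpansive* if $\mathrm{Fix}(S)\neq\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\mathrm{Fix}(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$. An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. We write $t_+=\max\{t,0\}$.

**Lemma 1** ([19]; for (iv), see [6, Lemma 2]).

1. *$\langle z-P_Cz,P_Cz-q\rangle\ge0$ for all $z\in H$ and $q\in C$.*
2. *If $S$ is nonexpansive, then $G=I-S$ is demiclosed at zero and $\|Gx-Gy\|^2\le2\langle Gx-Gy,x-y\rangle$.*
3. *If $G$ is monotone and continuous, then $p\in C$ belongs to $\mathrm{VI}(C,G)$ if and only if $\langle Gq,p-q\rangle\le0$ for all $q\in C$.*
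4. *$\|x-P_C(x-Ax)\|\le2\|x-P_C(x-\frac12Ax)\|$ for all $x\in H$.*

We refer to these four statements as (i)–(iv).

**Lemma 2** ([5]; [6, Lemma 9] with constant stepsize). *Let $A$ be pseudomonotone and 1-Lipschitzian. Given $x\in H$, put*
$$
y=P_C(x-\tfrac12Ax),\quad C'=\{v:\langle x-\tfrac12Ax-y,v-y\rangle\le0\},\quad z=P_{C'}(x-\tfrac12Ay).
$$
*Then $\|z-p\|^2\le\|x-p\|^2-\frac12\|x-y\|^2$ for every $p\in\mathrm{VI}(C,A)$.*

**Lemma 3** (cf. [20]). *Let $G:H\to H$ be $(1/\lambda)$-Lipschitzian, $y=w-\lambda Gw$ and $w^+=w-\lambda Gy$. Then*
$$
2\lambda\langle Gy,y-q\rangle\le\|w-q\|^2-\|w^+-q\|^2\quad\forall q\in H.
$$

**Proof.** The left side equals $\|w-q\|^2-\|w^+-q\|^2+\|w^+-y\|^2-\|w-y\|^2$. Moreover, $\|w^+-y\|=\lambda\|Gy-Gw\|\le\|w-y\|$. □

**Definition 1.** A *method* is given $x_0,D,\varepsilon,N$ and the class of the problem. It learns about the problem by calling $P_C$, $A$, $T_i$ and $T$ at points of its choice. Its choices and its output $\hat x$ are arbitrary measurable functions of a random seed and the earlier answers. The number of calls is bounded by a number that may depend arbitrarily on the input.

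The method *solves* a class if $r(\hat x)\le\varepsilon$ with probability at least $1/2$ for every problem in the class with $\operatorname{dist}(x_0,\Omega)\le D$. The projection complexity is the least $n$ such that some method solves the class with at most $n$ calls to $P_C$. A *round* is a finite batch of calls to one mapping whose arguments are chosen simultaneously.

Memory and arithmetic are unrestricted. In particular, projections onto half-spaces, or onto any other sets built from earlier answers, cost nothing.

## 3. Iterative Algorithms and Convergence Criteria

We first consider a problem in $\mathcal M_\kappa$. Let $V:H\to H$ be $\ell$-Lipschitzian, where $\ell\ge1$, with $\langle Vx-Vy,x-y\rangle\ge\|x-y\|^2$ for all $x,y$. Since $\Omega$ is closed and convex, there is a unique $x^*\in\Omega$ with
$$
\langle Vx^*,p-x^*\rangle\ge0\quad\forall p\in\Omega. \tag{2}
$$
The selection operator of [6] is a positive multiple of such a $V$. The choice $Vx=x-x_0$ gives $\ell=1$ and $x^*=P_\Omega x_0$.

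Put $B=\frac1N\sum_{i=1}^N(I-T_i)$. For $j\ge0$, define
$$
\beta_j=2^{-j}\ell^{-2},\quad \sigma_j=\kappa+2\sqrt{\beta_j},\quad F_j=A+B+\beta_jV,\quad
n_j=\Big\lceil\frac{24\sigma_j}{\beta_j}\Big\rceil,\quad m_j=\Big\lceil\frac7{\sigma_j}\Big\rceil .
$$
Then $\beta_j\ell\le\sqrt{\beta_j}\le1$ and $\sigma_j\le3$, and $F_j$ is 4-Lipschitzian.

Stage $j$ of the algorithm produces $n_jm_j$ trial points $y$. We denote the arithmetic mean over these points by $\mathbb E_j$.

**Algorithm 1. Initialization:** Choose $x_0\in H$, and regard it as the only trial point of stage 0.

**Iterative Steps:** For $j=1,2,\dots$, obtain $x_j$ as follows.

**Step 1.** Put $u=\mathbb E_{j-1}y$, $g=\mathbb E_{j-1}F_jy$, $w=u$ and $z_0=u-g/\sigma_j$.

**Step 2.** For $k=0,\dots,n_j-1$:

- (a) Compute $v_k=P_Cz_k$, and define $G_kx=F_jx+\sigma_j(x-2v_k+z_k)$.
- (b) Starting from the current $w$, repeat $m_j$ times
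$$
y=w-\tfrac17G_kw,\qquad w\leftarrow w-\tfrac17G_ky .
$$
- (c) Let $\bar y_k$ be the mean of these $m_j$ trial points, and put $z_{k+1}=z_k+\bar y_k-v_k$.

**Step 3.** Put $x_j=\frac1{n_j}\sum_{k=0}^{n_j-1}v_k\in C$.

Only Step 2(a) uses $P_C$. Step 1 needs only running means of $y$, $(A+B)y$ and $Vy$, so a fixed number of vectors is stored. The algorithm does not use $D$ or $\varepsilon$.

Write $S_j(x,y)=\langle F_jx-F_jy,x-y\rangle$. Monotonicity gives $0\le S_j\le S_{j-1}$.

**Lemma 4.** *For all $x,y\in H$, each of the three numbers*
$$
\beta_j\|x-y\|^2,\qquad \frac{\beta_j}{\sigma_j^2}\|F_jx-F_jy\|^2,\qquad \frac12|\theta(x)-\theta(y)|^2
$$
*is at most $S_j(x,y)$.*

**Proof.** Drop the index $j$ and write $S(x,y)=s_A+s_B+s_V$, according to the three terms of $F$. Each summand is nonnegative, and $s_V\ge\beta\|x-y\|^2$. This gives the first bound.

By Lemma 1(ii),
$$
\frac1N\sum_{i=1}^N\|(I-T_i)x-(I-T_i)y\|^2\le2s_B .
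$$
Hence both $|\theta(x)-\theta(y)|$ and $\|Bx-By\|$ are at most $\sqrt{2s_B}$. This gives the third bound.

Finally, (1) and $\beta\ell\le\sqrt\beta$ yield
$$
\|Fx-Fy\|\le\sqrt{s_A}+\sqrt{2s_B}+(\kappa+\sqrt\beta)\sqrt{s_V/\beta}.
$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $\big(3+(\kappa+\sqrt\beta)^2/\beta\big)S(x,y)\le\sigma^2S(x,y)/\beta$. □

For a fixed stage $j\ge1$, define the following elements of $H\times H$:
$$
\xi(x)=\sqrt{\beta_j}\,(x,F_jx/\sigma_j),\qquad \xi^0=\sqrt{\beta_j}\,(u,g/\sigma_j)=\mathbb E_{j-1}\xi(y).
$$
Lemma 4 gives
$$
\|\xi(x)-\xi(y)\|^2\le2S_j(x,y). \tag{3}
$$

**Lemma 5.** *For every $j\ge1$ and $q\in C$,*
$$
\mathbb E_jS_j(y,q)+\langle F_jq,x_j-q\rangle\le\tfrac1{16}\|\xi^0-\xi(q)\|^2. \tag{4}
$$

**Proof.** Drop the index $j$ from the parameters. Let $w_k$ be the value of $w$ after $k$ passes through Step 2, so that $w_0=u$. Let $\operatorname{av}_k$ denote the mean over the trial points that define $\bar y_k$. Put
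$$
f_k=\sigma(2v_k-z_k-\bar y_k),\qquad \nu_k=\sigma(z_k-v_k),\qquad z^q=q-Fq/\sigma .
$$
We have
$$
\langle G_ky,y-q\rangle=S(y,q)+\langle Fq,y-q\rangle+\sigma\langle y-2v_k+z_k,y-q\rangle .
$$
The last term is convex in $y$, so its mean is at least $-\langle f_k,\bar y_k-q\rangle$. Since $G_k$ is 7-Lipschitzian, Lemma 3 gives
$$
\operatorname{av}_kS(y,q)\le\langle f_k-Fq,\bar y_k-q\rangle+\frac7{2m}\big(\|w_k-q\|^2-\|w_{k+1}-q\|^2\big). \tag{5}
$$

Next, observe that
$$
z_k-z_{k+1}=v_k-\bar y_k=\frac{f_k+\nu_k}{\sigma},\qquad z_{k+1}-z^q=\bar y_k-q+\frac{\nu_k+Fq}{\sigma}.
$$
Consequently,
$$
\begin{aligned}
\sigma\langle z_k-z_{k+1},z_{k+1}-z^q\rangle
&=\langle f_k+\nu_k,\bar y_k-q\rangle+\langle\nu_k+Fq,v_k-\bar y_k\rangle\\
&=\langle f_k-Fq,\bar y_k-q\rangle+\langle\nu_k+Fq,v_k-q\rangle .
\end{aligned}
$$
The left side is at most $\frac\sigma2(\|z_k-z^q\|^2-\|z_{k+1}-z^q\|^2)$, and $\langle\nu_k,v_k-q\rangle\ge0$ by Lemma 1(i). Insert this in (5), average over $k$, and use $7/m\le\sigma$. The left side of (4) is then at most
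$$
\frac{\sigma}{2n}\big(\|z_0-z^q\|^2+\|u-q\|^2\big)
\le\frac{3\sigma}{2n}\Big(\|u-q\|^2+\frac{\|g-Fq\|^2}{\sigma^2}\Big)
=\frac{3\sigma}{2n\beta}\|\xi^0-\xi(q)\|^2 .
$$
Since $n\ge24\sigma/\beta$, this proves (4). □

**Theorem 2.** *For a problem in $\mathcal M_\kappa$, the sequence $\{x_j\}$ of Algorithm 1 converges strongly to the solution $x^*$ of (2). With $D_*=\max\{\|Vx^*\|,\ell\|x_0-x^*\|\}$,*
$$
r(x_j)\le50\sqrt{\beta_j}\,D_*\quad\forall j\ge1 .
$$
*Computing $x_j$ takes at most $171\beta_j^{-1/2}+50\kappa\beta_j^{-1}$ projections onto $C$, and at most $1000\beta_j^{-1}$ evaluations of each of $A,T_1,\dots,T_N,V$.*

**Proof.** Put $\Gamma_j=\beta_j^{-1}\mathbb E_jS_j(y,x^*)$ and $\mu_j=\max\{\Gamma_{j-1},\Gamma_j\}$.

*Step 1: a recursion.* Jensen's inequality, (3) and $S_j\le S_{j-1}$ give
$$
\|\xi^0-\xi(x^*)\|^2\le2\beta_{j-1}\Gamma_{j-1}=4\beta_j\Gamma_{j-1}. \tag{6}
$$
Take $q=x^*$ in (4). Since $Bx^*=0$ and $\langle Ax^*,x_j-x^*\rangle\ge0$, we obtain
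$$
\Gamma_j\le\tfrac14\Gamma_{j-1}+\langle Vx^*,x^*-x_j\rangle. \tag{7}
$$

*Step 2: an estimate uniform in $q$.* Write $\xi^0-\xi(q)$ as the sum of $\xi^0-\xi(x^*)$, $\xi(x^*)-\xi(y)$ and $\xi(y)-\xi(q)$. Taking norms, averaging, and using (3) and (6), we get
$$
\|\xi^0-\xi(q)\|\le(2+\sqrt2)\sqrt{\beta_j\mu_j}+\big(2\,\mathbb E_jS_j(y,q)\big)^{1/2}.
$$
The square of the right side is at most $24\beta_j\mu_j+4\mathbb E_jS_j(y,q)$. Thus (4) implies
$$
\tfrac34\mathbb E_jS_j(y,q)+\langle F_jq,x_j-q\rangle\le\tfrac32\beta_j\mu_j\quad\forall q\in C. \tag{8}
$$
For $q=x_j$, this says $\mathbb E_jS_j(y,x_j)\le2\beta_j\mu_j$. We also have $\mathbb E_jS_j(y,x^*)\le\beta_j\mu_j$ and $\theta(x^*)=0$. Comparing $x_j$ and $x^*$ with the trial points by Lemma 4, we find
$$
\|x_j-x^*\|\le(1+\sqrt2)\sqrt{\mu_j}\le\tfrac52\sqrt{\mu_j},\qquad
\theta(x_j)\le(2+\sqrt2)\sqrt{\beta_j\mu_j}\le\tfrac72\sqrt{\beta_j\mu_j}. \tag{9}
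$$

*Step 3: boundedness.* Since $F_0$ is 4-Lipschitzian, $\Gamma_0\le4D_*^2$. If $\Gamma_j>\Gamma_{j-1}$, then (7) and (9) give $\frac34\Gamma_j\le\frac52D_*\sqrt{\Gamma_j}$. By induction,
$$
\sqrt{\mu_j}\le\tfrac{10}3D_*\quad\forall j\ge1. \tag{10}
$$

*Step 4: the residual.* Let $h=x_j-P_C(x_j-F_jx_j)$. Since $x_j\in C$, Lemma 1(i) gives $\langle F_jx_j,h\rangle\ge\|h\|^2$. The point $q=x_j-h/8$ lies in $C$, and
$$
\langle F_jq,x_j-q\rangle\ge\tfrac18\|h\|^2-\tfrac4{64}\|h\|^2=\tfrac1{16}\|h\|^2 .
$$
Hence $\|h\|\le5\sqrt{\beta_j\mu_j}$ by (8). Furthermore, $\|Bx_j\|\le\theta(x_j)$ and $\beta_j\|Vx_j\|\le\beta_jD_*+\sqrt{\beta_j}\|x_j-x^*\|$. As $P_C$ is nonexpansive, (9) and (10) give
$$
r(x_j)\le\|h\|+2\theta(x_j)+\beta_j\|Vx_j\|\le\tfrac{29}2\sqrt{\beta_j\mu_j}+\beta_jD_*\le50\sqrt{\beta_j}\,D_* .
$$

*Step 5: strong convergence.* The sequence $\{x_j\}\subset C$ is bounded. Let $p$ be any weak cluster point; then $p\in C$. By (9), (10) and Lemma 1(ii), every $T_i$ fixes $p$, so $Bp=0$. Passing to the limit in (8) gives $\langle(A+B)q,p-q\rangle\le0$ for all $q\in C$. By Lemma 1(iii), $p\in\mathrm{VI}(C,A+B)$, and therefore $p\in\Omega$.

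It now follows from (2) that $\limsup_j\langle Vx^*,x^*-x_j\rangle\le0$. Thus (7) gives $\limsup_j\Gamma_j\le\frac14\limsup_j\Gamma_j$. Since $\{\Gamma_j\}$ is bounded, it tends to zero, and (9) yields $x_j\to x^*$.

*Step 6: the cost.* We have $n_i\le25\sigma_i/\beta_i=50\beta_i^{-1/2}+25\kappa\beta_i^{-1}$ and $m_i\le10/\sigma_i$. Stage $i$ uses $n_i$ projections and $2n_im_i\le500/\beta_i$ evaluations. Summing the geometric series over $1\le i\le j$, and including the evaluation at $x_0$, gives the stated bounds. □

**Corollary 1.** *Suppose that a problem in $\mathcal M_\kappa$ satisfies $\operatorname{dist}(x,\Omega)\le\chi\,r(x)$ on $C$, with a known $\chi\ge1$. Then, for every integer $k\ge1$, the distance to $\Omega$ can be reduced by the factor $2^{-k}$ with $O(k(\chi+\kappa\chi^2))$ projections.*

**Proof.** Run Algorithm 1 with $Vx=x-x_0$ until $100\chi\sqrt{\beta_j}\le1$. By Theorem 2, this halves the distance to $\Omega$. Restart from $x_j$ and repeat. □

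For the whole class $\mathcal P$, an ordinary Mann-type subgradient extragradient rule suffices. Its analysis is the standard Fejér argument.

**Algorithm 2. Initialization:** Choose $x_0\in H$ and $\varepsilon>0$.

**Iterative Steps:** For $n=0,1,\dots$, proceed as follows.

**Step 1.** Compute $y_n$ and $z_n$ from $x_n$ as in Lemma 2.

**Step 2.** If $r_n:=2\|x_n-y_n\|+\theta(x_n)+\|x_n-Tx_n\|\le\varepsilon$, return $x_n$.

**Step 3.** Put $x_{n+1}=\frac13x_n+\frac13z_n+\frac16Tx_n+\frac1{6N}\sum_{i=1}^NT_ix_n$.

**Proposition 1.** *For a problem in $\mathcal P$ with $\operatorname{dist}(x_0,\Omega)\le D$, Algorithm 2 returns a point with residual at most $\varepsilon$ within $48R^2+1$ iterations. Each iteration uses one projection onto $C$.*

**Proof.** Let $p\in\Omega$. For $S\in\{T,T_1,\dots,T_N\}$, we have $\|\frac12(x+Sx)-p\|^2\le\|x-p\|^2-\frac14\|x-Sx\|^2$. Convexity, Lemma 2 and the Cauchy–Schwarz inequality give
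$$
\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge\tfrac13\Big(\tfrac12\|x_n-y_n\|^2+\tfrac14\theta(x_n)^2+\tfrac14\|x_n-Tx_n\|^2\Big)\ge\frac{r_n^2}{48}.
$$
Thus Step 3 is executed at most $48R^2$ times. By Lemma 1(iv), $r(x_n)\le r_n$. □

## 4. Lower Bounds and Optimality of the Algorithms

In this section $H$ is infinite-dimensional. After a translation, we may take $x_0=0$.

Let $E_{k,s}$, for $1\le k\le m$ and $s\in\mathbb N$, be mutually orthogonal finite-dimensional subspaces, and let $\delta>0$. Given $\mathbf s=(s_1,\dots,s_m)$, write $E_k=E_{k,s_k}$. We say that $x$ has *depth less than $k$* if $\|P_{E_i}x\|\le\delta$ for all $i\ge k$.

**Lemma 6.** *Consider a family of problems indexed by $\mathbf s$. Suppose that a method learns about $\mathbf s$ only through $m-1$ rounds, the $k$th of which calls a mapping $O_k$. Assume that, on points of depth less than $k$, the mapping $O_k$ agrees with a continuous mapping $\tilde O_k$ that depends only on $s_1,\dots,s_k$. Then for every $\eta>0$ there is an $\mathbf s$ such that $\|P_{E_m}\hat x\|\le\delta$ with probability at least $1-\eta$.*

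**Proof.** Simulate the method, answering round $k$ by $\tilde O_k$. Let $X_k$ be the set of points submitted in rounds $1,\dots,k$, where the output counts as round $m$. The finite set $X_k$ depends only on the seed and on $s_1,\dots,s_{k-1}$. For each seed, Bessel's inequality gives
$$
\max_{x\in X_k}\|P_{E_{k,s}}x\|\to0\quad(s\to\infty).
$$
We can therefore choose $s_1,\dots,s_m$ successively so that, for each $k$, this maximum at $s=s_k$ exceeds $\delta$ with probability at most $\eta/m$.

Outside these $m$ exceptional events, every point of round $k$ has depth less than $k$, because $X_k\subset X_i$ for $i\ge k$. The simulation then coincides with the actual run, and $\|P_{E_m}\hat x\|\le\delta$. □

Fix an orthonormal family consisting of $\mathbf e$, $\mathbf a_0$ and $\mathbf a_{k,s},\mathbf b_{k,s},\mathbf d_{k,s}$ for $k,s\ge1$. Unless stated otherwise, $E_{k,s}=\operatorname{span}\{\mathbf a_{k,s},\mathbf b_{k,s}\}$. We abbreviate $\mathbf a_k=\mathbf a_{k,s_k}$ and $\mathbf b_k=\mathbf b_{k,s_k}$. Italic letters denote coordinates of $x$; for example, $a_k=\langle x,\mathbf a_k\rangle$ and $e=\langle x,\mathbf e\rangle$. Define
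$$
C_0=\{x:\ a_{k-1}-b_k\le2\delta\ \text{ for }1\le k\le m\}.
$$
The normals of these constraints are mutually orthogonal, so
$$
P_{C_0}x=x-\frac12\sum_{i=1}^m(a_{i-1}-b_i-2\delta)_+(\mathbf a_{i-1}-\mathbf b_i). \tag{11}
$$
At a point of depth less than $k$, the terms with $i>k$ vanish. Hence $P_{C_0}$ has the property required in Lemma 6.

**Theorem 3.** *Let $\eta\in(0,1)$. In each of the following cases, suppose that $m\ge1$ and that a method uses fewer than $m$ rounds of projections. Then there is a problem of the indicated kind, with polyhedral $C$ and $\operatorname{dist}(x_0,\Omega)\le D$, for which $r(\hat x)>\varepsilon$ with probability at least $1-\eta$.*

*(a) $m=\lfloor\kappa R^2/54\rfloor$. The problem is in $\mathcal M_\kappa$, the operator $A$ is affine, and all $T_i$ equal the projection onto one hyperplane.*

*(b) $m=\lfloor R/7\rfloor$. The problem is in $\mathcal M_0$, with $A=0$, and all $T_i$ equal the projection onto one closed affine subspace.*

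*(c) $m=\lfloor R^2/64\rfloor$. The problem is in $\mathcal Q$, and $T$ is 3-Lipschitzian.*

*In (a) and (b), this remains true if $A$ and the $T_i$ are disclosed to the method in advance.*

**Proof.** By adding idle rounds, we may assume that there are exactly $m-1$ rounds of projections.

**(a)** Put
$$
t=2\varepsilon,\quad c=\varepsilon\sqrt{8/\kappa},\quad \delta=\frac c{4m},\quad \pi_k=c+(m+1-k)\delta\quad(0\le k\le m+1).
$$
Then $t^2=\kappa c^2/2$ and $c=\pi_{m+1}\le\pi_k\le\frac32c$. Let each $T_i$ be the projection onto $\{e=0\}$, and define
$$
Ax=\kappa\sum_{k=1}^m\sum_{s=1}^\infty(a_{k,s}\mathbf b_{k,s}-b_{k,s}\mathbf a_{k,s})-\kappa\pi_1\mathbf a_0-t\mathbf e .
$$
These mappings do not depend on $\mathbf s$. The linear part of $A$ is skew and has norm $\kappa$, so $A$ is monotone, 1-Lipschitzian and satisfies (1). Set
$$
C=C_0\cap\{x:\ e\le t,\ \ \kappa c\,a_m+te\le\kappa c\,\pi_m\}. \tag{12}
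$$

Consider $p=\sum_{k=0}^m\pi_k\mathbf a_k+\sum_{k=1}^m\pi_{k+1}\mathbf b_k$. Its $e$-coordinate is zero, and it satisfies every constraint of $C$ other than $e\le t$ with equality. Moreover,
$$
-Ap=\sum_{k=1}^m\kappa\pi_k(\mathbf a_{k-1}-\mathbf b_k)+(\kappa c\,\mathbf a_m+t\mathbf e)
$$
is a nonnegative combination of the outer normals of the active constraints. Hence $p\in\Omega$, and
$$
\|p\|^2\le\tfrac94(2m+1)c^2\le54m\varepsilon^2/\kappa\le D^2 .
$$

The two additional constraints in (12) involve only the plane spanned by $\mathbf a_m$ and $\mathbf e$. This plane is orthogonal to the normals of $C_0$. If $a_m\le c/2$ and $e\le t$, then $\kappa ca_m+te\le\kappa c^2\le\kappa c\pi_m$. In this region the first additional constraint therefore implies the second, and
$$
P_Cx=P_{C_0}x-(e-t)_+\mathbf e\quad\text{whenever }a_m\le c/2. \tag{13}
$$
By (11) and (13), Lemma 6 applies.

Now let $\|P_{E_m}x\|\le\delta$. The $a_m$-coordinate of $x-Ax$ is $a_m+\kappa b_m\le2\delta\le c/2$, and its $e$-coordinate is $e+t$. By (13), the $e$-coordinate of $x-P_C(x-Ax)$ is $e_+-t$. Since $\theta(x)=|e|$,
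$$
r(x)\ge|e_+-t|+|e|\ge t>\varepsilon .
$$

**(b)** Put $c=D/\sqrt{2m+1}$ and $\delta=c/(4m+2)$. Take $C=C_0$ and $T_i=P_K$, where
$$
K=\{x:\ a_0=c,\ \ a_{k,s}=b_{k,s}\ \text{ for all }k,s\}
$$
does not depend on $\mathbf s$. The point $c\,\mathbf a_0+c\sum_{k=1}^m(\mathbf a_k+\mathbf b_k)$ belongs to $\Omega$ and has norm $D$.

If $\|P_{E_m}x\|\le\delta$, then
$$
\begin{aligned}
c-\delta\le c-a_m&=\Big[c-a_0+\sum_{k=1}^m(b_k-a_k)\Big]+\sum_{k=1}^m(a_{k-1}-b_k)\\
&\le\sqrt{2m+1}\operatorname{dist}(x,K)+2m\delta+\sqrt{2m}\operatorname{dist}(x,C).
\end{aligned}
$$
Therefore $r(x)\ge c/(2\sqrt{2m+1})\ge D/(6m)>\varepsilon$, and Lemma 6 gives the claim.

**(c)** Let $M\ge1$ bound the number of evaluations of $T$. By adding idle calls, we may assume that exactly $M$ evaluations precede each round of projections, and that exactly $M$ more precede the output. Put
$$
J=mM,\qquad c=4\varepsilon,\qquad c'=c/\sqrt J,\qquad \delta=\min\{\varepsilon/8,\ c'/2\}.
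$$
Besides the planes $E_k$, we select $J$ lines $Z_i=\mathbb R\mathbf d_i$, where $\mathbf d_i$ is one of the vectors $\mathbf d_{i,s}$. Take $C=C_0$ and
$$
Tx=x+\sum_{k=0}^m\alpha_k\mathbf a_k+\sum_{i=1}^J\zeta_i\mathbf d_i ,
$$
where $\alpha_0=(c-a_0)_+$, $\zeta_1=(c'-d_1)_+$, and
$$
\begin{aligned}
\alpha_k&=\min\big\{(c-a_k)_+,\ (b_k-\delta)_++\tfrac1m(d_J-\delta)_+\big\}&&(1\le k\le m),\\
\zeta_i&=\min\big\{(c'-d_i)_+,\ (d_{i-1}-\delta)_+\big\}&&(2\le i\le J).
\end{aligned}
$$

If $Tx=x$, then $d_1,\dots,d_J\ge c'>\delta$ by induction, and hence every $a_k\ge c$. Thus
$$
\mathrm{Fix}(T)=\{x:\ a_k\ge c\ \ (0\le k\le m),\quad d_i\ge c'\ \ (1\le i\le J)\}.
$$
The mapping $T$ moves each of these coordinates toward its half-line without passing the endpoint. It is therefore quasi-nonexpansive. Summing the squared coordinate differences shows that $T-I$ is $\sqrt3$-Lipschitzian. Since $T-I$ depends continuously on finitely many coordinates, $I-T$ is demiclosed at zero.

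The point with all $a_k=b_k=c$, all $d_i=c'$ and no other component belongs to $\Omega$. Its squared norm is $(2m+2)c^2\le64m\varepsilon^2\le D^2$.

Apply Lemma 6 to the $J+m$ subspaces in the order
$$
Z_1,\dots,Z_M,\ E_1,\ Z_{M+1},\dots,Z_{2M},\ E_2,\ \dots,\ Z_J,\ E_m .
$$
The $i$th evaluation of $T$ corresponds to $Z_i$, and the $k$th round of projections corresponds to $E_k$. Formula (11) verifies the hypothesis for the projections. At the $i$th evaluation of $T$, the depth condition gives $|d_l|\le\delta$ for $l\ge i$, and $|b_k|\le\delta$ for every $E_k$ later in the list. Hence the term containing $d_J$ vanishes, as do $\zeta_l$ for $l>i$ and $\alpha_k$ for those later planes. This verifies the hypothesis for $T$. So, for a suitable choice of subspaces, the output satisfies $|b_m|\le\delta$ with probability at least $1-\eta$.

Finally, suppose that $r(x)\le\varepsilon$. Then every $\alpha_k\le\varepsilon$, and in particular $a_0\ge3\varepsilon$. If $a_{k-1}\ge3\varepsilon$, then $\operatorname{dist}(x,C)\le\varepsilon$ gives
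$$
b_k-\delta\ge(3-\sqrt2)\varepsilon-3\delta>\varepsilon .
$$
Together with $\alpha_k\le\varepsilon$, this forces $a_k\ge3\varepsilon$. By induction $b_m>\delta$. Therefore $|b_m|\le\delta$ implies $r(x)>\varepsilon$. □

**Proof of Theorem 1.** For $\mathcal M_\kappa$, run Algorithm 1 with $Vx=x-x_0$, so that $D_*\le D$. Stop at the first $j$ with $50\sqrt{\beta_j}D\le\varepsilon$. Then $\beta_j^{-1}<5000R^2$, and Theorem 2 gives $O(R+\kappa R^2)$ projections and $O(R^2)$ evaluations. Since $\mathcal M_0\subset\mathcal M_\kappa$, parts (a) and (b) of Theorem 3 give the matching lower bound. For $\mathcal Q\subset\mathcal P$, combine Proposition 1 with Theorem 3(c). □

The number of evaluations in Algorithm 1 is also of optimal order. In the next statement, evaluating all of $T_1,\dots,T_N$ at one point counts as one call.

**Theorem 4.** *Every method that solves $\mathcal M_\kappa$ needs, in the worst case, at least $\lfloor R^2/21\rfloor$ calls to $A$. The same bound holds for calls to the family $\{T_i\}$.*

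**Proof.** Let $m=\lfloor R^2/21\rfloor\ge1$. Put $c=3\varepsilon$, $\delta=c/(4m)$, $\pi_k=c+(m+1-k)\delta$, and
$$
Ux=\pi_1\mathbf a_1+\sum_{k=1}^{m-1}(a_k-\delta)_+\mathbf a_{k+1}+\big(c-(a_m-\delta)_+\big)\mathbf e .
$$
The mapping $U$ is nonexpansive and satisfies the hypothesis of Lemma 6. It fixes $p=\sum_{k=1}^m\pi_k\mathbf a_k$. This point lies in $K=\{e=0\}$, and $\|p\|^2\le\frac94mc^2\le D^2$. If $|a_m|\le\delta$, then $\|x-Ux\|+|e|\ge c$.

For calls to $A$, take $C=H$, $T_i=P_K$ and $A=\frac12(I-U)$. By Lemma 1(ii), this problem is in $\mathcal M_0$. For calls to $\{T_i\}$, take $C=K$, $A=0$ and $T_i=U$. In both problems, $|a_m|\le\delta$ implies $r(x)\ge c/2>\varepsilon$, and Lemma 6 completes the proof. □

These results compare with the earlier schemes as follows.

(i) For inverse-strongly monotone operators, as in [1,2], Algorithm 1 reaches the residual $\varepsilon$ with $O(R)$ projections, although order $R^2$ evaluations are necessary. Unlike [1,2], it evaluates the mappings outside $C$.

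(ii) For the monotone and pseudomonotone problems of [3,5,6], order $R^2$ projections are necessary. No inertial term, stepsize rule or inner loop can improve the worst-case order of Algorithm 2. The operators in Theorem 3 are weakly continuous, so the examples also satisfy the condition $x_n\rightharpoonup z\Rightarrow\|Az\|\le\liminf_n\|Ax_n\|$ of [6].

(iii) Our algorithms use a Lipschitz constant of $A$, and Algorithm 1 also uses $\kappa$, whereas the stepsize in [6] is self-adaptive. Theorem 1 concerns the residual and gives no rate for the distance to $\Omega$.

## 5. Applicability of the Algorithms

**Example 1.** Let $A=\nabla f$, where $f$ is convex and has a 1-Lipschitzian gradient. By the Baillon–Haddad theorem [19], condition (1) holds with $\kappa=0$. Suppose that some minimizer of $f$ over $C$ is fixed by the nonexpansive mappings $T_1,\dots,T_N$. Then Algorithm 1 with $Vx=x-x_0$ converges strongly to the nearest such minimizer, and it reaches the residual $\varepsilon$ with $O(R)$ projections. This covers the operator $(Ax)(t)=\max\{0,x(t)\}$ on $L^2([0,1])$ and the two nonexpansive mappings of [6, Example 3].

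**Example 2.** Let $H=H_1\times H_2$, and consider the saddle function $f(u)+\langle Ku,v\rangle-g(v)$. Here $f$ and $g$ are convex with 1-Lipschitzian gradients, and $K:H_1\to H_2$ is linear with $\|K\|\le1$. Put
$$
A(u,v)=\tfrac12\big(\nabla f(u)+K^*v,\ \nabla g(v)-Ku\big).
$$
This is the average of a 1-inverse-strongly monotone operator and a skew operator of norm $\|K\|$. By convexity of the squared norm, (1) holds with $\kappa=\|K\|$. With nonexpansive fixed-point constraints and $\Omega\ne\emptyset$, Algorithm 1 therefore needs $O(R+\|K\|R^2)$ projections. The operator in Theorem 3(a) has this bilinear form with affine $f$ and $g$, so the dependence on the coupling strength is of optimal order.
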